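\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The log-concave ROC curve estimator is better than the empirical one: second-order risk and bootstrap coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The ROC curve built from log-concave density estimates has the same first-order limit as the empirical ROC curve, yet it is more accurate in simulations. We determine its advantage. At thresholds where the log-densities are smooth and strictly curved, its mean squared error is smaller by an explicit multiple of $\Gamma n^{-6/5}$, where $\Gamma$ is a universal constant that we prove to be positive. The empirical curve therefore needs of the order of $n^{4/5}$ further subjects to catch up, against $n^{2/3}$ for standard kernel estimators. No estimator achieves a gain of larger order uniformly over a neighbourhood of the true densities. We also show that the percentile bootstrap interval based on the log-concave estimate is shorter on average than its empirical counterpart and, at the same order, has higher coverage. The expansions persist under a class of departures from log-concavity.
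\end{abstract}

\section{Introduction}

The accuracy of a continuous diagnostic marker is usually described by its receiver operating characteristic (ROC) curve
\[
R(t)=1-G(F^{-1}(1-t)),\qquad 0<t<1,
\]
where $F$ and $G$ are the distribution functions of the marker among controls and cases. We observe independent samples $X_1,\dots,X_m$ from $F$ and $Y_1,\dots,Y_n$ from $G$. Substituting the empirical distribution functions $\FF_m$ and $\mathbb G_n$ gives the empirical curve $\tilde R_{m,n}$, whose limit theory is due to Hsieh and Turnbull (1996).

Smooth estimators of $R$ typically share this limit theory, so any case for their accuracy rests on the second term of the risk. For a nonnegative kernel with bandwidth $h$, the variance drops by a term of order $h/n$ and the squared bias is in general of order $h^4$. The best net gain has order $n^{-4/3}$. In the language of Hodges and Lehmann (1970), the empirical estimator has a deficiency of order $n^{2/3}$ observations. See Reiss (1981) for distribution functions, and Lloyd and Yong (1999) and Hall and Hyndman (2003) for ROC curves. Kernels of higher order can gain more, and Golubev and Levit (1996) found second-order minimax estimators of a smooth distribution function. Such estimators require tuning and need not be monotone.

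Rufibach (2012) proposed to substitute the distribution functions $\hat F_m$ and $\hat G_n$ of the log-concave maximum likelihood estimates. The resulting curve $\hat R_{m,n}$ is smooth, monotone and free of tuning parameters. Building on D\"umbgen and Rufibach (2009), he obtained its first-order equivalence with $\tilde R_{m,n}$. His reasons for recommending it, however, came from simulations: a smaller squared error, shorter bootstrap intervals without loss of coverage, and some robustness to misspecification. An equivalence theorem cannot account for these findings.

Nor can the local limit theory of Balabdaoui, Rufibach and Wellner (2009). At a fixed point, $\hat F_m-\FF_m$ has order $m^{-3/5}$, and its square \emph{adds} a term of order $m^{-6/5}$ to the risk. A gain has to come from its covariance with $\FF_m-F$, for which the Cauchy--Schwarz inequality gives only the order $m^{-11/10}$ and no sign. We compute this covariance and show that it outweighs the added term. We are not aware of an earlier second-order risk expansion for the distribution function of a shape-constrained maximum likelihood estimator.

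Section 2 recalls what we need about log-concave estimation and introduces two universal constants. Section 3 contains the risk expansion and the optimality of its order. Bootstrap intervals are treated in Section 4 and misspecification in Section 5. Section 6 concludes. The proofs of the theorems are in the appendix.

\section{Log-concave density estimation}

Let $Q$ be a nondegenerate distribution function with finite mean. Its \emph{log-concave projection} is the log-concave density $\exp\varphi_Q$ that maximizes $\int\varphi_Q\,dQ$. Write $\hat Q$ for the corresponding distribution function. For an empirical $Q$, with or without ties, this is the maximum likelihood estimate. If $Q$ is degenerate we put $\hat Q=Q$. We use two results of D\"umbgen, Samworth and Schuhmacher (2011, Theorems 2.7 and 2.15).

\begin{itemize}
\item[P1] Among log-concave distributions, $\hat Q$ is characterized by having the same mean as $Q$ and satisfying $\int_{-\infty}^x(Q-\hat Q)\ge0$ for all $x$, with equality at each $x$ such that $2\varphi_Q(x)>\varphi_Q(x-\delta)+\varphi_Q(x+\delta)$ for all $\delta>0$.
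\item[P2] If $\int|Q_k-Q|\to0$, then $\varphi_{Q_k}\to\varphi_Q$ locally uniformly in the interior of $\{\varphi_Q>-\infty\}$.
\end{itemize}

\paragraph{Two universal constants.}
Let $W$ be a standard two-sided Brownian motion and $Y(s)=\int_0^sW-s^4/24$. There is an almost surely unique function $H\le Y$ such that $H''$ is concave and $\int(Y-H)\,dH'''=0$. Up to sign and scale, this is the invelope of Groeneboom, Jongbloed and Wellner (2001, Theorem 2.1). Let $H_\#$ be defined in the same way from $W+W^*$, where $W^*$ is an independent copy of $W$. Put
\begin{align*}
\Gamma&=\lim_{L\to\infty}\bigl\{\E W(L)^2-\E(W(L)-H'(0))^2\bigr\},\\
\Theta&=\Var H_\#'(0)-2\Var \E(H_\#'(0)\mid W).
\end{align*}

\begin{proposition}\label{constants}
Both constants exist and are finite. Moreover,
\[
\Gamma\ge\E H'(0)^2>0\qquad\text{and}\qquad 0<\Theta<2^{6/5}\Gamma .
\]
\end{proposition}

\section{Main result}

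Let $J\subset(0,1)$ be a compact set of false positive fractions, possibly a single point, and let $\xi=\xi(t)=F^{-1}(1-t)$. We assume the following.
\begin{itemize}
\item[C1] $F$ and $G$ have log-concave densities $f=\exp\varphi$ and $g=\exp\gamma$.
\item[C2] On an open set $U\supset\xi(J)$, the functions $\varphi$ and $\gamma$ are finite and twice continuously differentiable, with $\varphi''<0$ and $\gamma''<0$.
\item[C3] $n/m$ stays bounded away from $0$ and $\infty$ as $n\to\infty$.
\end{itemize}
The supports need not be bounded. Pairs of normal or logistic distributions satisfy C1 and C2 for every $J$, as do pairs of gamma distributions with shape parameters above one. Define
\[
r=\frac{g(\xi)}{f(\xi)},\qquad
c_F=\frac{f(\xi)^{4/5}}{|\varphi''(\xi)|^{2/5}},\qquad
c_G=\frac{g(\xi)^{4/5}}{|\gamma''(\xi)|^{2/5}},
\]
and
\[
\sigma^2=\frac{R(t)(1-R(t))}{n}+r^2\,\frac{t(1-t)}{m},\qquad
\tau^2=\frac{c_G}{n^{6/5}}+r^2\frac{c_F}{m^{6/5}},\qquad
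\eps=\frac{\tau}{\sigma}.
\]
Thus $\sigma^2$ is the usual asymptotic variance, and $\eps^2$ has exact order $n^{-1/5}$. We write $\Phi$ and $\phi$ for the standard normal distribution function and density.

\begin{theorem}\label{main}
Under C1--C3, uniformly in $t\in J$,
\begin{align}
\E(\tilde R_{m,n}(t)-R(t))^2&=\sigma^2+o(n^{-6/5}),\label{mse0}\\
\E(\hat R_{m,n}(t)-R(t))^2&=\sigma^2-\Gamma\tau^2+o(n^{-6/5}).\label{mse1}
\end{align}
Uniformly also in $x\ge0$,
\begin{align}
P(|\tilde R_{m,n}(t)-R(t)|\le x\sigma)&=2\Phi(x)-1+o(n^{-1/5}),\label{dist0}\\
P(|\hat R_{m,n}(t)-R(t)|\le x\sigma)&=2\Phi(x)-1+\Gamma\eps^2x\phi(x)+o(n^{-1/5}).\label{dist1}
\end{align}
For a single sample, with assumptions on $F$ only,
\begin{equation}\label{cdf}
\E(\hat F_m(\xi)-F(\xi))^2=\frac{F(\xi)(1-F(\xi))}{m}-\Gamma c_Fm^{-6/5}+o(m^{-6/5}).
\end{equation}
\end{theorem}

So for all large samples the log-concave estimator has strictly smaller risk at every point of $J$. By uniformity, the expansions may be averaged over $J$, as in the criterion used in the simulations of Rufibach (2012). By \eqref{dist1}, the advantage is not specific to squared error. Expanding $\sigma^2$ in the sample sizes expresses it as a number of subjects.

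\begin{corollary}
Let $m'$ and $n'$ be the integers nearest to
\[
m+\frac{\Gamma c_F}{t(1-t)}\,m^{4/5}\qquad\text{and}\qquad
n+\frac{\Gamma c_G}{R(t)(1-R(t))}\,n^{4/5}.
\]
Then $\tilde R_{m',n'}(t)$ and $\hat R_{m,n}(t)$ have the same mean squared error up to $o(n^{-6/5})$. The distribution functions of their absolute errors agree up to $o(n^{-1/5})$.
\end{corollary}

The gain $n^{-6/5}$ is of larger order than the gain $n^{-4/3}$ of standard kernel estimators. With two derivatives, this order cannot be improved. Fix $t\in J$. Let $\mathcal N_\eta$ consist of all pairs $(f_1,g_1)$ of log-concave densities of the form $f_1=fe^{\chi_1}$, $g_1=ge^{\chi_2}$, where $\chi_i\in C^2(\R)$ and $|\chi_i|,|\chi_i'|,|\chi_i''|\le\eta$. The gain that an estimator $T$ guarantees on this neighbourhood is
\[
\operatorname{gain}(T)=\inf_{(f_1,g_1)\in\mathcal N_\eta}
\E_{f_1,g_1}\bigl\{(\tilde R_{m,n}(t)-R_1(t))^2-(T-R_1(t))^2\bigr\},
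\]
where $R_1$ is the ROC curve of $(f_1,g_1)$.

\begin{theorem}\label{optimal}
Assume C1--C3. For every sufficiently small $\eta>0$ there are constants $0<c<C<\infty$ such that, for all large $n$,
\[
c\,n^{-6/5}\le\operatorname{gain}(\hat R_{m,n}(t))\le\sup_T\operatorname{gain}(T)\le C\,n^{-6/5}.
\]
The supremum is over all estimators, including those that use knowledge of $\mathcal N_\eta$.
\end{theorem}

\section{Bootstrap confidence intervals}

Resample each group with replacement from the original data, and let $\hat R^\#_{m,n}(t)$ be the log-concave estimate computed from the resamples. Fix $\alpha\in(0,1)$ and put $z_\alpha=\Phi^{-1}(1-\alpha/2)$. Let $\hat I$ be the interval between the $\alpha/2$- and $(1-\alpha/2)$-quantiles of $\hat R^\#_{m,n}(t)$, given the data. This is the interval of Rufibach (2012, Section 7), without Monte Carlo error. Let $\tilde I$ be the corresponding interval based on the empirical curve.

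\begin{theorem}\label{boot}
Under C1--C3, uniformly in $t\in J$, the expected lengths are
\begin{align*}
\E|\tilde I|&=2z_\alpha\sigma\{1+o(n^{-1/5})\},\\
\E|\hat I|&=2z_\alpha\sigma\bigl\{1-\tfrac14(2^{6/5}\Gamma-\Theta)\eps^2+o(n^{-1/5})\bigr\},
\end{align*}
and the coverage probabilities are
\begin{align*}
P(R(t)\in\tilde I)&=1-\alpha+o(n^{-1/5}),\\
P(R(t)\in\hat I)&=1-\alpha+\Theta z_\alpha\phi(z_\alpha)\eps^2+o(n^{-1/5}).
\end{align*}
The bootstrap mean $\E(\hat R^\#_{m,n}(t)\mid\mathrm{data})$ has mean squared error
\[
\sigma^2-(2^{1/5}\Gamma+\Theta/2)\tau^2+o(n^{-6/5}).
\]
\end{theorem}

By Proposition \ref{constants}, the interval $\hat I$ is eventually shorter on average than $\tilde I$ \emph{and} covers more often, at every nominal level. It improves in the same two ways on the interval $\tilde R_{m,n}(t)\pm z_\alpha\sigma$ with known $\sigma$. The extra coverage is due to the nonlinearity of the estimator: $\Theta$ would vanish if $H'(0)$ were linear in $W$.

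The last assertion concerns bagging (Breiman, 1996). Averaging the bootstrap curves gives another monotone estimator without tuning parameters, and it multiplies the gain by more than $2^{1/5}$.

\section{Performance without log-concavity}

Global log-concavity can be replaced by the following weaker condition.
\begin{itemize}
\item[C1$'$] $F$ and $G$ have finite third absolute moments, and densities $f=\exp\varphi$, $g=\exp\gamma$ that agree on $U$ with their log-concave projections.
\end{itemize}

\begin{theorem}\label{robust}
Theorems \ref{main} and \ref{boot} hold, with the same constants, if C1 is replaced by C1$\,'$.
\end{theorem}

As an example take the $t_5$ density, the control distribution in Scenarios 9 and 10 of Rufibach (2012). Let $\lambda=f/(1-F)$ be its hazard rate and $\mu(x)=\int_x^\infty(1-F)/(1-F(x))$ its mean residual life. Then $\mu'=\mu\lambda-1$ and $\lambda'=\lambda(\lambda+\varphi')$. Since $\mu(0)\lambda(0)=64/(9\pi^2)<1$ and $\mu(x)\to\infty$, the minimum of $\mu$ on $[0,\infty)$ is attained at some $x_0>0$. At this point $\mu\lambda=1$ and $\lambda'\ge0$, so $\lambda(x_0)\ge-\varphi'(x_0)$. Also $x_0<\sqrt5$, because $\varphi$ is strictly convex on $[\sqrt5,\infty)$ and hence $\lambda'<0$ there.

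Keep $f$ on $[-x_0,x_0]$ and replace it outside by $f(x_0)e^{-\lambda(x_0)(|x|-x_0)}$. This gives a symmetric log-concave density, with distribution function $F^\circ$, say. For $x\ge x_0$,
\[
\int_x^\infty(1-F)=(1-F(x_0))\,\mu(x_0)\exp\Bigl(-\int_{x_0}^x\frac1\mu\Bigr)\ge\int_x^\infty(1-F^\circ),
\]
with equality at $x_0$. By P1, $F^\circ$ is the projection of $F$. The requirements on $F$ are therefore met at all thresholds in $(-x_0,x_0)$, in spite of the heavy tails.

\section{Conclusions}

The smaller errors and shorter intervals seen in simulations of the log-concave ROC estimator have an asymptotic counterpart of relative order $n^{-1/5}$. The estimator attains the best possible order of gain without a bandwidth, and its percentile intervals are conservative at that order.

The results are asymptotic, and we have not evaluated $\Gamma$ and $\Theta$ numerically. The ratio of the log-concave gain to the kernel gain grows only like $n^{2/15}$, so similar performance in samples of moderate size is no surprise. We make no claim at thresholds where a log-density has a kink or zero curvature, or differs from its projection.

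\appendix
\section*{Appendix}

Appendix A shows that the conditions in P1 determine the fit near a point from nearby data, up to an exponentially small error. Appendix B studies a Gaussian version of the problem and establishes the signs of the constants. Appendix C couples the estimator and its bootstrap version to the Gaussian problem, with an error small enough to compute covariances. Appendices D and E deduce the theorems. Constants $c,C>0$ may change from line to line. In Appendix A they are universal.

\section{Two deterministic lemmas}

Let $I$ be an interval, let $\kappa,\rho:I\to[1/2,2]$ be measurable, and let $w:I\to\R$ be c\`adl\`ag. A \emph{fit to $w$} with curvature $\kappa$ and weight $\rho$ is a pair $(e,Z)$ of locally Lipschitz functions, with c\`adl\`ag right derivatives, such that
\begin{itemize}
\item[F1] $\nu:=\kappa\,ds-de'$ is a nonnegative measure;
\item[F2] $Z\ge0$, and $Z=0$ $\nu$-almost everywhere;
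\item[F3] $Z'(s_2)-Z'(s_1)=w(s_2)-w(s_1)-\int_{s_1}^{s_2}\rho e$ for $s_1,s_2\in I$.
\end{itemize}
In the application, $e$ is the rescaled error of the log-density and $Z$ is the rescaled integral in P1. The fit is \emph{$B$-regular} on an interval if $|e|,|e'|,Z,|Z'|\le B$ there and every closed subinterval of length $B$ contains a zero of $Z$. Put
\[
\osc(w;I)=\sup\{|w(s_1)-w(s_2)|:s_1,s_2\in I,\ |s_1-s_2|\le1\}.
\]
The first lemma is a pathwise version of the bounds on errors and knot distances in D\"umbgen and Rufibach (2009) and Balabdaoui et al.\ (2009).

\begin{lemma}\label{regular}
Suppose that $\osc(w;I)\le A$ with $A\ge1$, and that $Z$ vanishes at interior points $s_-<s_+$ of $I$. Then the fit is $CA^4$-regular on $[s_-+CA,\,s_+-CA]$.
\end{lemma}

\begin{proof}
Pass to $A^{-2}e(As)$, $A^{-4}Z(As)$ and $A^{-3}w(As)$. It then suffices to prove $C$-regularity when $|w(s_1)-w(s_2)|\le1+|s_1-s_2|$. At an interior zero $s$ of $Z$ we have $Z'(s-)\le0\le Z'(s)$, and the jump is at most one. Hence $|Z'(s)|\le1$.

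Let $(s_1,s_2)\subset[s_-,s_+]$ be a component of $\{Z>0\}$ of length $l\ge1$. On it, $e''=\kappa$. Put $M=\max_{[s_1,s_2]}|e|$. The second difference of $e$ at the midpoint gives $M\ge l^2/32$. Thus $|e'|\le2M/l+2l\le66M/l$, and so $\int_{s_1}^{s_2}e^2\ge clM^2$.

Put $y(s)=Z'(s_1)+w(s)-w(s_1)$. Then $|y|\le3l$ on $[s_1,s_2]$, and $\int_{s_1}^s\rho e=y(s)-Z'(s)$. Integrating by parts twice,
\[
\int_{s_1}^{s_2}\rho e^2=(y-Z')(s_2)\,e(s_2)-\int_{s_1}^{s_2}ye'-\int_{s_1}^{s_2}Z\kappa\le ClM .
\]
It follows that $M\le C$ and $l\le C$. So for a universal $C_0\ge1$, each subinterval of $[s_-,s_+]$ of length $C_0$ contains a zero of $Z$.

Each subinterval of length $3C_0$ therefore contains zeros $s_1,s_2$ with $s_2-s_1\ge1$. By F3, $|\int_{s_1}^{s_2}\rho e|\le4(s_2-s_1)$, so it contains a point where $|e|\le8$. Given $s\in[s_-+9C_0,s_+-9C_0]$, choose such points in the first and last thirds of both $[s-9C_0,s]$ and $[s,s+9C_0]$. The function $x\mapsto e(x)-(x-s)^2$ is concave, and it is bounded by a constant at these four points. Between the inner two points, its slope lies between the slopes of the two outer chords. This bounds $e(s)$ and $e'(s)$. Starting from a nearby zero of $Z$, F3 now bounds $Z'$ and $Z$.
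\end{proof}

The second lemma is proved by an energy inequality and the hole-filling iteration of elliptic regularity theory (Widman, 1971).

\begin{lemma}\label{stable}
Let $B\ge1$, $L\ge6B$ and $0\le\eta\le1$. For $i=1,2$, let $(e_i,Z_i)$ be a $B$-regular fit to $w_i$ on $[-L,L]$, with weight one and a common curvature. If $|w_1-w_2|\le\eta$ on $[-L,L]$, then
\[
\sup_{|s|\le L/2}\bigl(|Z_1-Z_2|+|Z_1'-Z_2'|\bigr)(s)\le CL^3\bigl(\eta^{2/3}+e^{-cL/B}\bigr).
\]
\end{lemma}

\begin{proof}
Put $z=Z_1-Z_2$, $\delta=e_1-e_2$ and $y=z'-(w_1-w_2)$. Then $y'=-\delta$. By F1 and F2,
\[
z\,d\delta'=(Z_1-Z_2)\,d(\nu_2-\nu_1)=Z_1\,d\nu_2+Z_2\,d\nu_1\ge0 .
\]
The function $M=z\delta'-y\delta$ therefore satisfies
\begin{equation}\label{dM}
dM\ge(\delta^2-\eta|\delta'|)\,ds .
\end{equation}

On any interval $I$, a difference quotient between suitable points of the outer thirds shows that
\[
\sup_I|\delta'|\le18|I|^{-2}\int_I|\delta|+|d\delta'|(I).
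\]
By regularity, $|d\delta'|\le\nu_1+\nu_2$ has mass at most $10L$ on $(-L,L)$. If $\eta>0$, cut an interval $[x_1,x_2]$ of length at least one into pieces with lengths between $\eta^{1/3}$ and $2\eta^{1/3}$. Summing over the pieces gives
\[
\eta\int_{x_1}^{x_2}|\delta'|\le18\eta^{2/3}\int_{x_1}^{x_2}|\delta|+20L\eta^{4/3}
\le\frac12\int_{x_1}^{x_2}\delta^2+CL\eta^{4/3}.
\]
Together with \eqref{dM} this yields, also for $\eta=0$,
\begin{equation}\label{energy}
\frac12\int_{x_1}^{x_2}\delta^2\le M(x_2)-M(x_1)+CL\eta^{4/3}.
\end{equation}

We have $z\le0$ at zeros of $Z_1$ and $z\ge0$ at zeros of $Z_2$. So every interval $I$ of length $3B$ contains zeros $s_1,s_2$ of $z$ with $s_2-s_1\ge B$. The mean of $y$ over $[s_1,s_2]$ is at most $\eta$ in absolute value, whence
\begin{equation}\label{yz}
\sup_I\max(|y|,|z'|)\le2\eta+\int_I|\delta| .
\end{equation}
Integration by parts gives $\int_{s_1}^{s_2}M=-\int_{s_1}^{s_2}(z'+y)\delta$. By \eqref{yz} and the Cauchy--Schwarz inequality, the mean of $M$ over $[s_1,s_2]$ is at most $C\int_I\delta^2+C\eta^2$ in absolute value.

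Let $\mathcal E(x)=\int_{-x}^x\delta^2$ and $1\le x\le L-3B$. Average \eqref{energy} over $x_2$ in such a subinterval of $[x,x+3B]$, and over $x_1$ in such a subinterval of $[-x-3B,-x]$. The result is
\[
\mathcal E(x)\le C_1\{\mathcal E(x+3B)-\mathcal E(x)\}+C_1L\eta^{4/3}.
\]
Hence $\mathcal E(x)\le\frac{C_1}{1+C_1}\mathcal E(x+3B)+L\eta^{4/3}$. Iterating from $x=L/2$ and using $\mathcal E(L)\le8LB^2$, we get
\[
\mathcal E(L/2)\le CL\eta^{4/3}+CLB^2e^{-cL/B}.
\]
Now \eqref{yz} bounds $z'$, and integration from a nearby zero bounds $z$.
\end{proof}

\section{The Gaussian problem}

\paragraph{Periodic fits.}
Let $L\ge1$, let $w$ be continuous with $w(0)=0$, and let $\kappa:\R\to[1/2,2]$ be measurable. Restrict both to $[-L,L]$. Extend $\kappa$ periodically, and extend $w$ continuously with periodic increments. Let $\mathcal K$ be the convex set of $2L$-periodic Lipschitz functions satisfying F1. With integrals and norms taken over one period, minimize
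\[
\frac12\int e^2-\int e\,dw\qquad\text{over } e\in\mathcal K,
\]
where the second integral is defined by parts. The derivatives of members of $\mathcal K$ have mean zero and variation at most $8L$ per period, and the criterion is coercive in the mean of $e$. A minimizer $e$ thus exists by Helly's theorem, and it is unique by strict convexity.

Variation by constants shows that $w-\int_0^{\,\cdot} e$ is periodic. Let $Z'$ be this function minus its mean, and let $Z$ be the periodic primitive of $Z'$ with minimum zero. For $\tilde e\in\mathcal K$ with measure $\tilde\nu$, the first-order condition reads
\[
0\le-\int(\tilde e-e)\,dZ'=\int Z\,d(\tilde\nu-\nu).
\]
Taking $\tilde\nu$ concentrated at a zero of $Z$ gives F2. So $(e,Z)$ is a fit on $\R$ with weight one. By Lemma \ref{regular}, it is $CA^4$-regular everywhere if $A\ge1$ and $\osc(w;[-L,L])\le A$.

Define $V_L^\kappa(w)=Z'(0)$. Since $Z'$ has mean zero,
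\begin{equation}\label{saw}
V_L^\kappa(w)=\int\ell_L\,dw-\int\ell_Le,\qquad
\ell_L(s)=1\{s\le0\}-\frac12+\frac{s}{2L}.
\end{equation}
The first-order conditions for two inputs give
\begin{equation}\label{firm}
\int(e_1-e_2)^2\le\int(e_1-e_2)\,d(w_1-w_2).
\end{equation}
In particular, $V_L^\kappa$ is continuous in $w$, and hence measurable.

For a square integrable random variable $V$, its \emph{kernel} is the function $v\in L^2(\R)$ such that $\Cov(V,\int k\,dW)=\int kv$ for all $k\in L^2(\R)$.

\begin{lemma}\label{gauss}
Let $w=W$ or $w=W+W^*$, and let $v_L^\kappa$ be the kernel of $V_L^\kappa=V_L^\kappa(w)$.
\begin{itemize}
\item[(i)] For all $q,K\ge1$, uniformly in $\kappa$ and in $1\le L\le L'$,
\[
\|V_L^\kappa\|_q\le C_q,\qquad\|V_L^\kappa-V_{L'}^\kappa\|_q\le C_{q,K}L^{-K}.
\]
In particular, $V_L^1$ converges in every $L^q$ to a limit $V(w)$. Call its kernel $v$.
\item[(ii)] If $L\to\infty$ and $\sup|\kappa-1|\to0$, in any manner, then
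\[
\|V_L^\kappa-V(w)\|_2+\int|v_L^\kappa-v|\to0 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $A=\max\{1,\osc(w;[-2L,2L])\}$, so that $P(A>x)\le CLe^{-cx^2}$. Suppose $L\le L'\le2L$ with $L$ large. On $\{A\le L^{1/8}\}$, Lemma \ref{stable} applies to the two periodic fits, with $\eta=0$ and $B=CL^{1/2}$. It bounds their difference by $CL^3e^{-c\sqrt L}$. On the complement, and for bounded $L$, use the bound $CA^4$. Summation over dyadic scales proves (i).

For (ii), fix a large $L_0$ and suppose $\sup|\kappa-1|\le\eta\le L_0^{-3}$. Let $d''=\kappa-1$ with $d(0)=d'(0)=0$. If $(e,Z)$ is a fit to $w$ with curvature $\kappa$, then $(e-d,Z)$ is a fit to $w-\int_0^{\,\cdot}d$ with curvature one. The preceding argument gives
\[
\|V_{L_0}^\kappa-V_{L_0}^1\|_2\le CL_0^5\eta^{2/3}+C/L_0 .
\]
Use (i), and let first $\eta\to0$ and then $L_0\to\infty$. This proves convergence of the variables, and hence of their kernels, in $L^2$.

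Finally, $V_x^\kappa$ depends only on the restriction of $w$ to $[-x,x]$. So for $1\le x\le L$,
\[
\int_{|s|>x}(v_L^\kappa)^2\le\|V_L^\kappa-V_x^\kappa\|_2^2\le Cx^{-4},
\]
and the left side is zero for $x>L$. The Cauchy--Schwarz inequality on dyadic intervals gives $\int_{|s|>x}|v_L^\kappa|\le Cx^{-3/2}$. The kernels therefore converge in $L^1$ too.
\end{proof}

From now on $V=V(W)$, its kernel is $v$, and
\[
a=\int_{-\infty}^0v,\qquad b=\E V^2,\qquad V^\#=V(W+W^*).
\]

\begin{proof}[Proof of Proposition \ref{constants}]
Take $\kappa=1$ throughout.

\emph{Identification.} Along $L=2^j$, Lemma \ref{stable} and the Borel--Cantelli lemma show that $Z_L$ and $Z_L'$ converge locally uniformly, almost surely. By F3, the primitives of the concave functions $e_L-s^2/2$ converge as well. These concave functions then converge locally uniformly, and the measures $\nu_L$ converge vaguely. The limit $(e,Z)$ is thus a fit to $W$ on $\R$. The function $Y-Z$ has second derivative $e-s^2/2$ and satisfies the conditions defining $H$. Hence $V=-H'(0)$, and likewise $V^\#=-H_\#'(0)$.

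Replacing $W(s)$ by $-W(-s)$ reflects each periodic fit and changes the sign of $V$. So $\E V=0$ and $v$ is odd. Consequently $\E H'(0)W(L)=-\int_0^Lv\to a$, and
\[
\Gamma=2a-b .
\]

\emph{The inequality $b\le a$.} Suppose $w_1-w_2=\int_0^{\,\cdot}k$ with $k\in L^2[-L,L]$. Then \eqref{firm} says that $\|k-2(e_1-e_2)\|\le\|k\|$. By \eqref{saw}, the functional $\Psi(w)=2V_L^1(w)-\int\ell_L\,dw$ therefore satisfies
\[
|\Psi(w_1)-\Psi(w_2)|\le\|\ell_L\|\,\|k\| .
\]
The Gaussian Poincar\'e inequality for Lipschitz functionals gives
\[
\Var\Psi(W)\le\|\ell_L\|^2=\Var\int\ell_L\,dW .
\]
Expanding the left side, we obtain $\Var V_L^1\le\int\ell_Lv_L^1$. Let $L\to\infty$. By Lemma \ref{gauss} and the oddness of $v$, this becomes $b\le a$. Hence $\Gamma\ge b$.

\emph{$V$ is not linear in $W$.} Suppose it were, so that $V(W)+V(-W)=0$ almost surely. Let $(e_\pm,Z_\pm)$ be the limiting fits to $\pm W$. White noise on a circle is rotation invariant, so $Z_+'(s)+Z_-'(s)$ has the same law for every $s$. By continuity, it vanishes identically. Then F3 gives $e_++e_-=0$, so $\nu_++\nu_-$ is twice Lebesgue measure.

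The nonnegative $C^1$ function $Z_\pm$ has derivative zero at its zeros, and hence $\nu_\pm$-almost everywhere. Thus $Z_+'=-Z_-'$ vanishes Lebesgue-almost everywhere. By F3, $W$ would be continuously differentiable, which is false. In particular, $b>0$.

\emph{The constant $\Theta$.} Put $c_0=2^{1/5}$ and write $(W+W^*)(s)=c_0^3\tilde W(s/c_0)$, where $\tilde W$ is standard. The scaling used in Lemma \ref{regular} gives $V^\#=c_0^3V(\tilde W)$. Hence $\Var V^\#=2^{6/5}b$. By the symmetry between $W$ and $W^*$, the kernel of $V^\#$ with respect to either of them is $v(s/c_0)$.

Let $\beta_j$ be the variance of the component of $V$ in the $j$th Wiener chaos, so that $b=\sum_{j\ge1}\beta_j$. Conditioning a functional of $W+W^*$ on $W$ multiplies the variance of its $j$th component by $2^{-j}$ and preserves orthogonality. Therefore
\[
\Theta=2^{6/5}\sum_{j\ge2}(1-2^{1-j})\beta_j .
\]
This is positive because $V$ is not linear, and it is less than $2^{6/5}b\le2^{6/5}\Gamma$.
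\end{proof}

For later use we record that the kernel of $V^\#$ is odd, with integral $2^{1/5}a$ over $(-\infty,0]$, and that
\begin{equation}\label{split}
\Var\E(V^\#\mid W)=2^{1/5}b-\Theta/2,\qquad
\E\Var(V^\#\mid W)=2^{1/5}b+\Theta/2 .
\end{equation}

\section{A strong approximation}

We work under C1$'$ and C2, with one sample of size $n$ from $F$. Write $\zeta_n=O_*(c_n)$ if $P(|\zeta_n|>n^\delta c_n)=O(n^{-3/2})$ for every $\delta>0$. All constants below can be chosen uniformly in $\xi\in\xi(J)$. Put $p=F(\xi)$ and
\[
h=\{nf(\xi)\varphi''(\xi)^2\}^{-1/5},\qquad
u=\{f(\xi)h/n\}^{1/2}=f(\xi)|\varphi''(\xi)|h^3,\qquad L=(\log n)^{10}.
\]
Note that $u^2=c_Fn^{-6/5}$. For $|s|\le L$ let
\[
\kappa(s)=\varphi''(\xi+hs)/\varphi''(\xi),\qquad\theta(s)=\{f(\xi+hs)/f(\xi)\}^{1/2}.
\]
Both tend to one uniformly. When applying Lemma \ref{gauss} we set $\kappa=1$ elsewhere. Define
\[
\Lambda(w)=\int_{-L}^L(1\{s\le0\}-p)\,\theta(s)\,dw(s).
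\]
Let $\FF_n^\#$ be the empirical distribution function of a resample, and $\hat F_n^\#$ its projection.

\begin{proposition}\label{couple}
The sample and the resample can be constructed together with independent $N,W,N^*,W^*$, where $W,W^*$ are standard Brownian motions on $[-L,L]$ and $N,N^*$ are centred normal with variance $p(1-p)/n-u^2\Var\Lambda(W)$, such that
\begin{align}
(\FF_n-F)(\xi)&=N+u\Lambda(W)+O_*(n^{-3/4}),\label{c1}\\
(\FF_n^\#-F)(\xi)&=N+N^*+u\Lambda(W+W^*)+O_*(n^{-3/4}),\label{c2}\\
(\FF_n-\hat F_n)(\xi)&=uV_L^\kappa(W)+O_*(n^{-11/15}),\label{c3}\\
(\FF_n^\#-\hat F_n^\#)(\xi)&=uV_L^\kappa(W+W^*)+O_*(n^{-11/15}).\label{c4}
\end{align}
The sample, $N$ and $W$ are measurable with respect to a $\sigma$-field $\mathcal F$ that is independent of $(N^*,W^*)$. Given $\mathcal F$, the resample has the bootstrap law. Moreover, for each of the four estimates $\bar F\in\{\FF_n,\FF_n^\#,\hat F_n,\hat F_n^\#\}$ and each $0<\delta<1/10$,
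\begin{equation}\label{c5}
\sup_{|x-\xi|\le n^{\delta-1/2}}|(\bar F-F)(x)-(\bar F-F)(\xi)|=O_*(n^{\delta-3/4}).
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: the coupling.} Let $\mathbb A$ be the empirical distribution function of independent uniform variables $U_1,\dots,U_n$, minus the identity. By Koml\'os, Major and Tusn\'ady (1975), we may assume that there is a Brownian bridge $\mathbb B(y)=\beta(y)-y\beta(1)$, with $\beta$ a Brownian motion, such that
\[
P(\|n\mathbb A-n^{1/2}\mathbb B\|_\infty>C\log n+x)\le Ce^{-cx}.
\]
Let these variables generate $\mathcal F$, and mark an independent copy with stars. Extend $\mathbb A^*$ and $\mathbb B^*$ periodically. By Gaussian tail bounds, the largest increment of $\mathbb A$ or $\mathbb A^*$ over intervals of length at most $l$, with $l\ge1/n$, is $O_*((l/n)^{1/2})$.

Put $X_i=F^{-1}(U_i)$ and $\Delta=\FF_n(\xi)-p$. Define the resample by
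\[
X_i^\#=\FF_n^{-1}\bigl((U_i^*+\Delta)\bmod1\bigr).
\]
Given $\mathcal F$, the rotated variables are independent and uniform, so this is a bootstrap sample. The rotation aligns the two processes at $\xi$. Indeed,
\begin{equation}\label{rotate}
(\FF_n^\#-\FF_n)(x)=\mathbb A^*(\FF_n(x)-\Delta)-\mathbb A^*(-\Delta),
\end{equation}
and $\FF_n(x)-\Delta=F(x)+O_*(n^{-3/5})$ uniformly for $|x-\xi|\le Lh$. Uniformly on that interval, therefore,
\begin{equation}\label{kmt}
\begin{aligned}
(\FF_n-F)(x)&=n^{-1/2}\mathbb B(F(x))+O_*(n^{-1}),\\
(\FF_n^\#-F)(x)&=n^{-1/2}(\mathbb B+\mathbb B^*)(F(x))-\mathbb A^*(-\Delta)+O_*(n^{-4/5}).
\end{aligned}
\end{equation}
The term $\mathbb A^*(-\Delta)$ does not depend on $x$ and is $O_*(n^{-3/4})$.

Define the standard Brownian motion $W$ on $[-L,L]$ by
\[
\beta(F(\xi+hs))-\beta(p)=\{f(\xi)h\}^{1/2}\int_0^s\theta\,dW .
\]
We have $\mathbb B(p)=\int_0^1(1\{y\le p\}-p)\,d\beta(y)$. Let $n^{1/2}N$ be the part of this integral outside $[F(\xi-Lh),F(\xi+Lh)]$. Define $W^*$ and $N^*$ likewise. This proves \eqref{c1}, \eqref{c2}, and \eqref{c5} for the two empirical estimates.

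\emph{Step 2: the estimate is a regular fit.} Let $Q$ be $\FF_n$ or $\FF_n^\#$. Choose a fixed $d>0$ so small that $[\xi-d,\xi+d]\subset U$, and that $|\varphi-\varphi(\xi)|\le1/8$ and $|\varphi''/\varphi''(\xi)-1|\le1/4$ on this interval. For any $M>0$,
\[
\int|Q-F|\le2M\|Q-F\|_\infty+\int(|x|-M)_+\,d(Q+F)(x).
\]
Here $\|Q-F\|_\infty=O_*(n^{-1/2})$. The variable $\int(|x|-M)_+\,d(Q-F)$ has third absolute moment $O(n^{-3/2})$, by the Marcinkiewicz--Zygmund inequality, applied also conditionally in the case of the resample. Taking $M$ large, we find that $P(\int|Q-F|>\delta)=O(n^{-3/2})$ for every fixed $\delta>0$.

By P2 and C1$'$, outside an event of probability $O(n^{-3/2})$, the function $\varphi_Q$ is within any prescribed distance of $\varphi$ on $[\xi-d,\xi+d]$. We take this distance below $1/8$. Since $\varphi$ is strictly concave there, we can also take it so small that $\varphi_Q$ has a kink in each of $(\xi-d,\xi-d/2)$ and $(\xi+d/2,\xi+d)$.

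For $|s|<d/h$ set
\begin{align*}
e(s)&=\frac{(\varphi_Q-\varphi)(\xi+hs)}{|\varphi''(\xi)|h^2},\qquad
Z(s)=\frac1{uh}\int_{-\infty}^{\xi+hs}(Q-\hat Q),\\
w(s)&=\frac{(Q-F)(\xi+hs)-(Q-F)(\xi)}{u}.
\end{align*}
By P1 and the mean value theorem, $(e,Z)$ is a fit to $w$ with curvature $\varphi''(\xi+hs)/\varphi''(\xi)$. Its weight is $\rho(s)=\exp\{\bar\varphi(s)-\varphi(\xi)\}\in[1/2,2]$, where $\bar\varphi(s)$ lies between $\varphi(\xi+hs)$ and $\varphi_Q(\xi+hs)$.

Subintervals of $[\xi-d,\xi+d]$ of length $h$ have mass at most $Ch$ under $F$ and, outside a further event of probability $O(n^{-3/2})$, under $\FF_n$. The coupling, \eqref{rotate} and Gaussian tail bounds thus give $\osc(w;(-d/h,d/h))\le\log n$, except with probability $O(n^{-3/2})$. By Lemma \ref{regular}, the fit is $B$-regular on $[-L,L]$ with $B=C(\log n)^4$.

Hence $\exp\varphi_Q-f=O_*(n^{-2/5})$ uniformly for $|x-\xi|\le Lh$, which proves \eqref{c5} for $\hat Q$. Also $\rho-1=O_*(h)$ uniformly on $[-L,L]$. So $(e,Z)$ is a fit with weight one to
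\[
\bar w=w-\int_0^{\,\cdot}(\rho-1)e=w+O_*(h).
\]

\emph{Step 3: comparison.} Let $w_0=W$ if $Q=\FF_n$, and $w_0=W+W^*$ otherwise. Since $\theta'=O(h)$, integration by parts gives $\int_0^s\theta\,dw_0=w_0(s)+O_*(h)$. Insert this into \eqref{kmt}, and use that $n^{-4/5}/u$ has order $h$. Uniformly for $|s|\le L$,
\[
\bar w(s)=w_0(s)+\zeta s+O_*(h).
\]
The slope $\zeta=O_*(h^{1/2})$ comes from the terms $y\beta(1)$ and $y\beta^*(1)$ in the bridges.

The pair $(e-\zeta,Z)$ is a fit with weight one to $\bar w(s)-\zeta s$. This fit and the periodic fit to $w_0$ are both $C(\log n)^4$-regular, except with probability $O(n^{-3/2})$. As $L/B\ge c(\log n)^6$, Lemma \ref{stable} gives
\[
Z'(0)=V_L^\kappa(w_0)+O_*(h^{2/3}).
\]
Finally, $uZ'(0)=(Q-\hat Q)(\xi)$, and $uh^{2/3}$ has order $n^{-11/15}$. This proves \eqref{c3} and \eqref{c4}.
\end{proof}

\section{Proof of Theorems \ref{main}, \ref{boot} and \ref{robust}}

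Since C1 implies C1$'$, we prove Theorems \ref{main} and \ref{boot} under C1$'$. This also proves Theorem \ref{robust}.

\paragraph{Linearization.}
Apply Proposition \ref{couple} independently to the two samples, at the same point $\xi$, and distinguish them by subscripts $F$ and $G$. Let $(\bar F,\bar G)$ be any of the four corresponding pairs of estimates, $\bar R$ its ROC curve, and $\bar\xi=\bar F^{-1}(1-t)$. By \eqref{c1}--\eqref{c5} and monotonicity, $\bar\xi-\xi=O_*(n^{-1/2})$. The inequalities $\bar F(\bar\xi-)\le1-t\le\bar F(\bar\xi)$ and \eqref{c5} then give
\[
f(\xi)(\bar\xi-\xi)=-(\bar F-F)(\xi)+O_*(n^{-3/4}).
\]
Using \eqref{c5} for $\bar G$, we obtain
\begin{equation}\label{linear}
\bar R(t)-R(t)=r(\bar F-F)(\xi)-(\bar G-G)(\xi)+O_*(n^{-3/4}).
\end{equation}

Now let $W=(W_F,W_G)$, let $\mathcal F$ be the joint $\sigma$-field, and put
\[
N=\frac{rN_F-N_G}{\sigma},\qquad
S=\frac{ru_F\Lambda_F(W_F)-u_G\Lambda_G(W_G)}{\sigma},\qquad
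D=\frac{ru_FV_F-u_GV_G}{\sigma}.
\]
Here $V_F$ and $V_G$ are the variables $V_L^\kappa(W)$ of the two samples. Define $N^*,S^*$ from the starred variables, and define $D^\#$ like $D$ with $W+W^*$ in place of $W$. Then
\begin{align}
(\hat R_{m,n}(t)-R(t))/\sigma&=N+S-D+O_*(n^{-7/30}),\label{T}\\
(\hat R^\#_{m,n}(t)-R(t))/\sigma&=N+N^*+S+S^*-D^\#+O_*(n^{-7/30}).\label{Tboot}
\end{align}
For the empirical curve the same formulas hold with $D=D^\#=0$. All assertions about $\tilde R_{m,n}$ and $\tilde I$ follow by making this substitution below.

Put $\delta_n=n^{-2/9}=o(\eps^2)$. The remainders in \eqref{T} and \eqref{Tboot} exceed $\delta_n$ with probability $O(n^{-3/2})$. The left sides are bounded by $C\sqrt n$, and the main terms have bounded fourth moments. So the remainders also have $L^2$-norm $O(\delta_n)$.

Let $\omega^2=\Var N=1-\E S^2$. Recall that $r^2u_F^2+u_G^2=\tau^2$. By Lemma \ref{gauss}(i), all $L^q$-norms of $S,S^*,D,D^\#$ are $O(\eps L^{1/2})$. Since $v$ is odd, $\int(1\{s\le0\}-p)v=a$ for every $p$. Lemma \ref{gauss}(ii), the identity $\E V=0$ and the independence of the samples thus give
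\begin{equation}\label{moments}
\E SD=(a+o(1))\eps^2,\qquad\E D^2=(b+o(1))\eps^2 .
\end{equation}

\paragraph{Proof of Theorem \ref{main}.}
The variable $N$ is independent of $S-D$. By \eqref{moments},
\begin{equation}\label{second}
\E(N+S-D)^2=\omega^2+\E(S-D)^2=1-\Gamma\eps^2+o(\eps^2).
\end{equation}
This proves \eqref{mse1}, and the same calculation with one sample proves \eqref{cdf}. Next, condition on $W$ and use Taylor's formula. Uniformly in $x\ge0$,
\begin{align*}
P(|N+S-D|\le x)&=\E\Bigl\{\Phi\Bigl(\frac{x-S+D}{\omega}\Bigr)+\Phi\Bigl(\frac{x+S-D}{\omega}\Bigr)\Bigr\}-1\\
&=2\Phi(x)-1+x\phi(x)\{1-\omega^2-\E(S-D)^2\}+O(\eps^4L^2).
\end{align*}
The variable $N+S-D$ has a uniformly bounded density, so the remainder in \eqref{T} changes this probability by $O(\delta_n)$. With \eqref{second}, this proves \eqref{dist1}.\hfill$\Box$

\paragraph{Proof of Theorem \ref{boot}.}
Define two functions of $W$ by
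\[
\mu=S-\E(D^\#\mid W),\qquad\varsigma^2=\omega^2+\Var(S^*-D^\#\mid W).
\]
As in \eqref{moments}, $\E SD^\#=\E S^*D^\#=(2^{1/5}a+o(1))\eps^2$. Lemma \ref{gauss}(ii) and \eqref{split} then yield
\begin{equation}\label{bootmom}
\begin{aligned}
\omega^2+\E\mu^2&=1-(2^{1/5}\Gamma+\Theta/2)\eps^2+o(\eps^2),\\
\E\varsigma^2&=1-(2^{1/5}\Gamma-\Theta/2)\eps^2+o(\eps^2).
\end{aligned}
\end{equation}
Given $\mathcal F$, the conditional mean of \eqref{Tboot} is $N+\mu$, up to $O(\delta_n)$ in $L^2$. So the first line of \eqref{bootmom} proves the assertion on the bootstrap mean.

Let $\Xi=S+S^*-D^\#-\mu$. Given $\mathcal F$, this variable is centred, has variance $\varsigma^2-\omega^2$ and is independent of $N^*$. Expand $\Phi((x-\Xi)/\omega)$ to second order in $\Xi$, and do the same with $\Xi$ replaced by a centred normal variable of equal variance. This shows that
\[
\sup_x|P(N^*+\Xi\le x\mid\mathcal F)-\Phi(x/\varsigma)|\le C\,\E(|\Xi|^3\mid W)=O_*(n^{-3/10}).
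\]
By Markov's inequality, outside an event of probability $O(n^{-3/2}/\delta_n)=o(n^{-1})$, the remainder in \eqref{Tboot} exceeds $\delta_n$ with conditional probability at most $\delta_n$. Also, all $L^q$-norms of $\varsigma^2-1$ are $O(\eps^2L)$. Therefore, except with probability $o(n^{-1})$, the end points of $\hat I$ are
\[
R(t)+\sigma\{N+\mu\pm z_\alpha\varsigma+O(\delta_n)\},
\]
with a deterministic bound on the error term. They always lie in $[0,1]$, so
\[
\E|\hat I|=2z_\alpha\sigma\{\E\varsigma+o(\eps^2)\}
=2z_\alpha\sigma\{1+\tfrac12(\E\varsigma^2-1)+o(\eps^2)\}.
\]
Conditioning on $W$ once more,
\begin{align*}
P(R(t)\in\hat I)&=\E\Bigl\{\Phi\Bigl(\frac{z_\alpha\varsigma-\mu}{\omega}\Bigr)+\Phi\Bigl(\frac{z_\alpha\varsigma+\mu}{\omega}\Bigr)\Bigr\}-1+o(\eps^2)\\
&=1-\alpha+z_\alpha\phi(z_\alpha)\,\E(\varsigma^2-\omega^2-\mu^2)+o(\eps^2).
\end{align*}
Inserting \eqref{bootmom} into these two expansions completes the proof.\hfill$\Box$

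\section{Proof of Theorem \ref{optimal}}

\paragraph{The gain of the log-concave estimator.}
For small $\eta$, the remainder bounds in Proposition \ref{couple} and in \eqref{T} are uniform over $\mathcal N_\eta$. Indeed, the thresholds stay within $C\eta$ of $\xi$ and the third moments are uniformly bounded. Near $\xi$, the densities and curvatures are bounded above and away from zero, and the slopes of the log-densities are bounded. Property P2 is needed only at the fixed distributions $F$ and $G$, since $\int|F_1-F|+\int|G_1-G|\le C\eta$. The margins left in Step 2 keep the curvatures and weights in $[1/2,2]$. In particular, \eqref{mse0} holds uniformly over $\mathcal N_\eta$.

The only change is that now $\sup_{|s|\le L}|\kappa(s)-1|\le C\eta+o(1)$. By Lemma \ref{gauss}(ii), the terms $o(1)$ in \eqref{moments} are replaced by terms that are uniformly as small as we wish, once $\eta$ is small and $n$ is large. The gain at each pair is thus at least $\Gamma\tau^2/2\ge cn^{-6/5}$, with $\tau$ computed at that pair.

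\paragraph{The bound for all estimators.}
As is customary for second-order bounds (compare Golubev and Levit, 1996), we use the van Trees inequality (Gill and Levit, 1995). It concerns a smooth one-parameter model with Fisher information $\mathcal I(\vartheta)$ and a smooth prior density $\pi$ vanishing at the ends of the parameter interval. It states that the Bayes risk for estimating $\psi(\vartheta)$ is at least
\[
\frac{(\int\psi'\pi)^2}{\int\mathcal I\pi+\int(\pi')^2/\pi}.
\]

Let now $h=n^{-1/5}$. Choose a smooth nonincreasing function $K$ that equals one on $(-\infty,-1]$ and zero on $[1,\infty)$, and put $k(x)=K((x-\xi)/h)$. Consider the densities
\[
f_\vartheta\propto f\exp(\vartheta rnk/m),\qquad g_\vartheta\propto g\exp(-\vartheta k),\qquad|\vartheta|\le c_1h^2 .
\]
The function $k''$ is $O(h^{-2})$ and vanishes outside $[\xi-h,\xi+h]$. By C2, these pairs lie in $\mathcal N_\eta$ if $c_1$ is small and $n$ is large. Their thresholds are $\xi_\vartheta=\xi+O(h^2)$. Let $\psi(\vartheta)$ be the value of their ROC curve at $t$. Implicit differentiation gives
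\begin{align*}
\psi'(\vartheta)&=\Cov_\vartheta(1\{Y_1\le\xi_\vartheta\},k(Y_1))
+\frac{rn}{m}\frac{g_\vartheta(\xi_\vartheta)}{f_\vartheta(\xi_\vartheta)}\Cov_\vartheta(1\{X_1\le\xi_\vartheta\},k(X_1))\\
&=n\sigma^2+O(h).
\end{align*}
The information in the two samples is
\[
\mathcal I(\vartheta)=n\Var_\vartheta k(Y_1)+\frac{r^2n^2}{m}\Var_\vartheta k(X_1)=n\{n\sigma^2+O(h)\}.
\]
A squared cosine prior on $[-c_1h^2,c_1h^2]$ has $\int(\pi')^2/\pi=O(h^{-4})=O(nh)$. Every estimator therefore has risk at least $\sigma^2-Ch/n$ at some $\vartheta$. The asymptotic variance at $\vartheta$ is $\sigma^2+O(h^2/n)$, so by the uniform version of \eqref{mse0} the empirical estimator has risk $\sigma^2+o(n^{-6/5})$ there. The difference is at most $Cn^{-6/5}$.\hfill$\Box$

\begin{thebibliography}{99}

\bibitem{brw} Balabdaoui, F., Rufibach, K. and Wellner, J. A. (2009). Limit distribution theory for maximum likelihood estimation of a log-concave density. \emph{Ann. Statist.} \textbf{37} 1299--1331.

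\bibitem{br} Breiman, L. (1996). Bagging predictors. \emph{Machine Learning} \textbf{24} 123--140.

\bibitem{dr} D\"umbgen, L. and Rufibach, K. (2009). Maximum likelihood estimation of a log-concave density and its distribution function: basic properties and uniform consistency. \emph{Bernoulli} \textbf{15} 40--68.

\bibitem{dss} D\"umbgen, L., Samworth, R. and Schuhmacher, D. (2011). Approximation by log-concave distributions, with applications to regression. \emph{Ann. Statist.} \textbf{39} 702--730.

\bibitem{gl} Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} \textbf{1} 59--79.

\bibitem{gol} Golubev, G. K. and Levit, B. Y. (1996). On the second order minimax estimation of distribution functions. \emph{Math. Methods Statist.} \textbf{5} 1--31.

\bibitem{gjw} Groeneboom, P., Jongbloed, G. and Wellner, J. A. (2001). A canonical process for estimation of convex functions: the ``invelope'' of integrated Brownian motion $+\,t^4$. \emph{Ann. Statist.} \textbf{29} 1620--1652.

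\bibitem{hh} Hall, P. G. and Hyndman, R. J. (2003). Improved methods for bandwidth selection when estimating ROC curves. \emph{Statist. Probab. Lett.} \textbf{64} 181--189.

\bibitem{hl} Hodges, J. L. and Lehmann, E. L. (1970). Deficiency. \emph{Ann. Math. Statist.} \textbf{41} 783--801.

\bibitem{ht} Hsieh, F. and Turnbull, B. W. (1996). Nonparametric and semiparametric estimation of the receiver operating characteristic curve. \emph{Ann. Statist.} \textbf{24} 25--40.

\bibitem{kmtref} Koml\'os, J., Major, P. and Tusn\'ady, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. \emph{Z. Wahrsch. Verw. Gebiete} \textbf{32} 111--131.

\bibitem{ly} Lloyd, C. J. and Yong, Z. (1999). Kernel estimators of the ROC curve are better than empirical. \emph{Statist. Probab. Lett.} \textbf{44} 221--228.

\bibitem{re} Reiss, R.-D. (1981). Nonparametric estimation of smooth distribution functions. \emph{Scand. J. Statist.} \textbf{8} 116--119.

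\bibitem{ru} Rufibach, K. (2012). A smooth ROC curve estimator based on log-concave density estimates. \emph{Int. J. Biostat.} \textbf{8}. arXiv:1103.1787.

\bibitem{wi} Widman, K.-O. (1971). H\"older continuity of solutions of elliptic systems. \emph{Manuscripta Math.} \textbf{5} 299--308.

\end{thebibliography}

\end{document}
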